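# How many hidden layers do Barron regular boundaries need under margin conditions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** García and Petersen showed that, under a margin condition, ReLU networks with three hidden layers approximate classifiers with $M$ Barron-regular boundary pieces in dimension $d$ without a curse of dimension. We determine how far this depth can be lowered. Two hidden layers give the same rate for the hinge risk, even without tube compatibility. With one hidden layer, the worst-case width is $\exp(d^{1/2+o(1)})$ when the other parameters are polynomial in $d$, and $\exp(M^{1/2+o(1)})$ when they are polynomial in $M$. The lower bounds allow arbitrary real weights and hold for a tube compatible distribution with no mass near the boundary. The hard example is a union of two sets, each of which is easy for one hidden layer.

## 1 Introduction

A noiseless binary classification problem consists of a set $\Omega\subset[0,1]^d$ and a probability measure $\mu$ on the cube, where the label of $x$ is $\mathbb 1_\Omega(x)$. Its difficulty depends on the regularity of the decision boundary $\partial\Omega$, taken relative to the cube, and on the mass near it. The latter is controlled by the margin condition

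**(M)** $\ \mu(B^*_\epsilon)\le C_2\epsilon^\gamma$ for all $\epsilon>0$, where $B^*_\epsilon:=\{x\in[0,1]^d:\operatorname{dist}(x,\partial\Omega)\le\epsilon\}$.

Let $x^{(i)}$ be $x$ without its $i$-th entry. The measure $\mu$ is *tube compatible* if

**(T)** $\ \mu(\{x:|x_i-f(x^{(i)})|\le\epsilon\})\le C_3\epsilon^\alpha$ for all $i$, all measurable $f$ and all $\epsilon\in(0,1]$.

Suppose that $\partial\Omega$ is described by Barron functions on $M$ rectangles. García and Petersen [7] proved that, under (M) and (T), a network with three hidden layers and $O(N)$ neurons differs from $\mathbb 1_\Omega$ on a set of measure $O(N^{-\gamma/2})$. Their constants are polynomial in $d$ and $M$. The resulting bound on the hinge risk is the approximation input to their learning rate.

Only the first layer of their network approximates the Barron functions. The second takes signs and the third joins the pieces. Since a classifier thresholds its output anyway, one may ask whether the first layer is enough. We obtain the following answer.

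(i) **Theorem 1.** Two hidden layers reach hinge risk $O(N^{-\gamma/2})$ under (M) alone. One hidden layer classifies all points outside $B_\delta^*$ with $\exp(O(\sqrt{\min\{d,M\}}\,\log^2(dM/\delta)))$ neurons, for a fixed Barron constant.

(ii) **Theorem 2.** Neither $\sqrt d$ nor $\sqrt M$ can be lowered. Below the corresponding width, one hidden layer can fail to improve noticeably on a constant function, whatever its weights.

### 1.1 Background

The rectangle model and condition (T) come from [3], which also uses three hidden layers and shows that no rate holds for general measures. The minimax lower bounds in [8] show that the learning exponent of [7] is optimal as $d\to\infty$. They do not distinguish between depths.

On the positive side, classes at positive distance can be separated with one hidden layer [5], and a single box is easy for a thresholded shallow model [9]. Exponential separations between one and two hidden layers are known for the squared loss [4, 6, 13], recently also on bounded domains with unrestricted weights [12, 14]. For thresholded outputs, [10] gives a separation under bounds on the weights.

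These results do not settle our question. Producing the sign of a function can be much easier than approximating it, and Theorem 1 rules out a lower bound $e^{cd}$ in our setting with polynomial parameters. Small correlation with each neuron is not sufficient either: one part of our example has this property, yet a small network with huge weights classifies it (Remark 3). The main new step is Lemma 6, in which oscillating Barron pieces prevent the use of such weights.

Three ingredients have close predecessors. Lemma 4 is a local $L^1$ counterpart of the cancellation estimate of Zhu and Ren [14], who also restrict the network to parallel lines. Lemma 5 adapts Beigel's growth argument for ODD-MAX-BIT [1]; see also [2]. Theorem 1(b) uses the Chebyshev approximation of a conjunction from [11].

### 1.2 Neural networks and the hinge loss

All networks use the activation $\varrho(t)=\max\{0,t\}$ and have an affine output layer. A *shallow* network with $N$ neurons is a function
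$$\Phi(x)=b+\sum_{k=1}^Na_k\varrho(w_k\cdot x+b_k)$$
with arbitrary real parameters. Writing $y:=2\cdot\mathbb 1_\Omega-1$, the hinge risk is
$$\mathcal E_\phi(\Phi):=\int\big(1-y\,(2\Phi-1)\big)_+\,d\mu .$$
This is the risk of [7], extended from $[0,1]$-valued to real outputs. It bounds the $0$–$1$ risk of $\mathbb 1_{\Phi\ge1/2}$ from above, and it equals $1$ for the constant $\Phi=1/2$.

We call $\Phi$ *$\delta$-correct* if $y\,(2\Phi-1)\ge1$ on $[0,1]^d\setminus B_\delta^*$. The Euclidean norm is $|\cdot|$, and $B(z,r)$ is an open ball.

### 1.3 Barron regular boundaries

The Barron class $\mathcal B_C$ consists of the functions on $[0,1]^{d-1}$ of the form
$$b(x)=c+\int(e^{\mathrm i\xi\cdot x}-1)F(\xi)\,d\xi,\qquad |c|\le C,\qquad \int|F(\xi)|\sup_{x}|\xi\cdot x|\,d\xi\le C .$$
The set $\mathcal{BA}_C$ consists of the functions that, for every $N$, are uniformly within $C\sqrt{(d-1)/N}$ of a shallow network with $N$ neurons and parameters bounded by $7\sqrt C$. There is an absolute constant $\kappa_0$ with $\mathcal B_C\subset\mathcal{BA}_{\kappa_0C}$ [3, Proposition 2.2 and Remark 3.2].

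For a class $\mathscr C$, a compact set $\Omega$ belongs to $\mathcal R_{\mathscr C}(d,M)$ if it is covered by at most $M$ closed, non-degenerate, axis-aligned rectangles with disjoint interiors, with the following property. On each rectangle, $\Omega$ agrees almost everywhere with a set $\{\pm(x_i-b(x^{(i)}))\ge0\}$. Here $b$ takes values in $[0,1]$ and belongs to $\mathscr C$ up to a permutation of its variables.

## 2 Main results

We use two sets of parameters.

**(P1)** Let $d\ge2$, $M\in\mathbb N$, $C_1\ge1$, $\delta\in(0,1]$, $A:=2dMC_1/\delta$ and $\Omega\in\mathcal R_{\mathcal{BA}_{C_1}}(d,M)$.

**(P2)** Let $m$ be an even integer larger than an absolute constant. Assume either (I) $d\ge m+1$ and $M\ge m^{3/2}$, or (II) $d\ge m^2+1$ and $M\ge2m+4$.

The first theorem says what remains possible with fewer than three hidden layers.

**Theorem 1.** *Assume (P1).*

*(a) There is a $\delta$-correct network $\Phi$ with two hidden layers, values in $[-1,2]$, weights bounded by $A^{O(1)}$, and $O(C_1^2d^5M^4\delta^{-2})$ neurons. In particular, $\mathcal E_\phi(\Phi)\le4C_2\delta^\gamma$ for every $\mu$ satisfying (M).*

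*(b) There is a $\delta$-correct shallow network with $\exp\big(O(\sqrt{\min\{d,M\}}\,\log^2A)\big)$ neurons.*

The proof averages over small shifts of the input. Most shifts avoid the faces of the rectangles, and this replaces (T). Part (a) has the exponent $\gamma/2$ of [7], with a larger polynomial factor in $d$ and $M$. Clipping its output to $[0,1]$ gives a network with three hidden layers that equals $\mathbb 1_\Omega$ outside $B_\delta^*$.

The main result is the matching lower bound.

**Theorem 2.** *There is an absolute constant $c>0$ such that, under (P2), there exist $\Omega\in\mathcal R_{\mathcal B_1}(d,M)$ and a probability measure $\mu$ with the following properties.*

1. *$\mu(B^*_{m^{-23}})=0$, so (M) holds for every $\gamma>0$ with $C_2=m^{23\gamma}$.*
2. *(T) holds with $\alpha=1$ and $C_3=m^{23}$.*
3. *Every shallow network $\Phi$ with at most $e^{c\sqrt m}$ neurons satisfies $\mathcal E_\phi(\Phi)\ge1-2/m$. Moreover, $\mathbb 1_{\Phi\ge1/2}\ne\mathbb 1_\Omega$ on a set of positive $\mu$-measure.*

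For the proof, we group nearly coincident neurons and give each group an effective weight (Lemma 4). Near the centre of the cube, the labels alternate on concentric cubical shells. Fitting them forces the effective weights to grow exponentially away from the centre (Lemma 5). Far from the centre, four Barron pieces oscillate across the rays that leave it. Fitting these forbids such growth (Lemma 6).

**Remark 3.** Each of the two parts is easy on its own. In the notation of Appendix A.2, the network
$$-1+\sum_{t=1}^D(-1)^{t+1}m^{3t}\sum_{j=1}^m\varrho\big(D(|p_j|/\kappa-1)-t+\tfrac12\big)$$
has $2mD$ neurons and classifies the inner data correctly, because the highest active level dominates. The outer labels are the signs of a function $q$ with $|q|\ge1$ on the data and with a polynomial Barron constant. Hence they are also produced by a shallow network of polynomial width.

To combine the theorems, let $N^*(d,M,\delta)$ be the least width with which every $\Omega\in\mathcal R_{\mathcal B_1}(d,M)$ has a $\delta$-correct shallow network. For each fixed integer $a\ge23$ and large $d$ or $M$,
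$$\sqrt d\lesssim\log N^*(d,d^a,d^{-a})\lesssim\sqrt d\log^2d,\qquad \sqrt M\lesssim\log N^*(M^a,M,M^{-a})\lesssim\sqrt M\log^2M .$$

We have not optimized the exponent $23$. We leave open the logarithmic factors and the joint behaviour for $\sqrt d\ll M\ll d^{3/2}$. The quantitative lower bound concerns the hinge risk; for the $0$–$1$ risk we prove only that it is positive.

## References

[1] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Comput. Complexity* 4, 1994.

[2] H. Buhrman, N. Vereshchagin, R. de Wolf. On computation and communication with small bias. CCC 2007.

[3] A. Caragea, P. Petersen, F. Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. arXiv:2011.09363.

[4] A. Daniely. Depth separation for neural networks. COLT 2017.

[5] W. E, S. Wojtowytsch. A priori estimates for classification problems using neural networks. arXiv:2009.13500.

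[6] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT 2016.

[7] J. García, P. Petersen. High-dimensional classification problems with Barron regular boundaries under margin conditions. arXiv:2412.07312.

[8] J. García, P. Petersen. Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628.

[9] A. Kumar. A gap between decision trees and neural networks. arXiv:2601.03919.

[10] J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. NeurIPS 2013.

[11] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.

[12] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

[13] I. Safran, D. Reichman, P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. COLT 2025.

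[14] Z. Zhu, J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

## A Appendix

We use Markov's polynomial inequality in the form $\max_{[0,1]}|\Pi'|\le2k^2\max_{[0,1]}|\Pi|$ for $\deg\Pi\le k$.

### A.1 Proof of Theorem 1

Put $\lambda:=\delta/(2\sqrt d)$, $K:=6dM$ and $\tau:=\lambda/(2K+2)$. For $x\in[0,1]^d$ let
$$x^k:=(1-\lambda)x+2k\tau(1,\dots,1),\qquad k=1,\dots,K .$$
Then $x^k\in[2\tau,1-2\tau]^d$ and $|x^k-x|\le\delta/2$.

Call $z$ *pure* if $B(z,\tau)$ lies in the cube and $y$ is constant on it. Call $z$ *generic* if it has distance at least $\tau$ from the at most $2dM$ hyperplanes that contain faces of the rectangles. Each such hyperplane is closer than $\tau$ to at most one $x^k$. Hence, for $x\notin B_\delta^*$,
$$\text{all }x^k\text{ are pure with }y(x^k)=y(x),\text{ and at least }2K/3\text{ of them are generic.}\tag{1}$$

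Let $Q$ be a rectangle of the cover, with associated set $\{\pm(x_i-b(x^{(i)}))\ge0\}$. Approximate $b$ within $\tau/4$ by a shallow network $\Phi_Q$ with $N_0=\lceil16C_1^2d/\tau^2\rceil$ neurons, and put $s_Q:=\pm\frac4\tau(x_i-\Phi_Q(x^{(i)}))$. Then $|s_Q|\le5/\tau$ on the cube, and
$$y(z)s_Q(z)\ge1\quad\text{if }z\text{ is pure and }B(z,\tau/2)\subset Q.\tag{2}$$
Indeed, the graph of the continuous function $b$ misses this ball, since otherwise both labels would have positive volume in it.

Let $\operatorname{clip}(t):=\varrho(t)-\varrho(t-1)$. For a face $F$ of $Q$, let $d_F$ be the signed distance to its hyperplane, positive on the side of $Q$. Put $\psi_F:=\operatorname{clip}(2-2d_F/\tau)$. This is $0$ where $d_F\ge\tau$ and $1$ where $d_F\le\tau/2$.

**Part (a).** Let
$$\Psi:=\sum_Q\operatorname{clip}\Big(s_Q-\frac6\tau\sum_{F\text{ face of }Q}\psi_F\Big),\qquad \Phi(x):=\frac3K\sum_{k=1}^K\Psi(x^k)-1 .$$
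The term of $Q$ vanishes outside the interior of $Q$, so $0\le\Psi\le1$. By (2), $\Psi=\mathbb 1_\Omega$ at pure generic points. By (1), $\Phi$ is $\delta$-correct. It has two hidden layers, $O(KM(N_0+d))$ neurons and weights bounded by $A^{O(1)}$. Its hinge loss is at most $4$ on $B^*_\delta$ and zero elsewhere.

**Part (b).** Any two rectangles of the cover have projections with disjoint interiors on some coordinate axis. For each pair, choose such an axis and mark the two faces orthogonal to it that face each other. Each $Q$ has at most $J:=\min\{2d,M\}$ marked faces. The open set $\widehat Q$ on which $d_F>0$ for all marked faces $F$ of $Q$ meets no other rectangle. Put
$$\sigma_Q:=\sum_{F\text{ marked}}\psi_F\in[0,J],\qquad t_Q:=s_Q-\frac6\tau\sum_{F\text{ unmarked}}\psi_F .$$
Then $|t_Q|\le15d/\tau$. We claim that
$$y(z)t_Q(z)\ge1\quad\text{if }z\text{ is pure and }\sigma_Q(z)<1.\tag{3}$$
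In this situation $B(z,\tau/2)\subset\widehat Q$.

- If $y(z)=-1$, then either (2) applies or $\psi_F(z)=1$ for an unmarked face. In both cases $t_Q(z)\le-1$.
- If $y(z)=1$, then $B(z,\tau)\cap\widehat Q\subset\Omega\cap\widehat Q\subset Q$, so (2) applies. The ray from $z$ along the outer normal of an unmarked face $F$ stays in $\widehat Q$, and therefore stays in $Q$ for length $\tau$. Thus $\psi_F(z)=0$.

With the Chebyshev polynomial $T_n$, let $\Pi(s):=T_n(1+\frac{1-s}J)^2/T_n(1+\frac1J)^2$. Then $\Pi(0)=1$ and $0\le\Pi\le1$ on $[0,J]$. For some $n=O(\sqrt J\log A)$ we also have $\Pi\le\tau/(150dM)$ on $[1,J]$.

Let $G:=\sum_Q\Pi(\sigma_Q)t_Q$. By (3), $yG\ge-1/10$ at pure points and $G\ge9/10$ at pure generic points of $\Omega$. If a shallow network $G'$ is uniformly within $1/10$ of $G$, then (1) shows that $\frac5K\sum_kG'(x^k)-1$ is $\delta$-correct.

It remains to construct $G'$. Say that a function has *cost* at most $B\ge1$ if it is a sum of at most $B$ terms $a\cos(\xi\cdot x+b)$ with $|a|,|\xi|\le B$. Costs add under sums and multiply, up to a factor $2$, under products.

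Each $\psi_F$, and each neuron of $s_Q$, is a Lipschitz function of one linear form. Periodic extension and Fejér means approximate it within any fixed power of $1/A$ at cost $A^{O(1)}$, and keep $\psi_F$ in $[0,1]$. Moreover, $|\Pi'|\le8n^2$ on $[0,J]$, and the coefficients of $\Pi$ are bounded by $e^{O(n)}$. Hence $G$ is within $1/20$ of a function of cost $A^{O(n)}$. Piecewise linear interpolation of each cosine gives $G'$ with $A^{O(n)}$ neurons. ∎

### A.2 Proof of Theorem 2

We construct labelled data in $\mathbb R^m$ and embed them in the cube at the end. Put
$$N:=\lfloor e^{c\sqrt m}\rfloor,\qquad\rho:=N^{-2},\qquad\sigma:=\rho/(4m),\qquad\kappa:=m^{-2},\qquad D:=\lfloor\sqrt m/30\rfloor .$$
The letter $P$ denotes a power $N^C$, where $C$ is absolute, independent of $c$, and may change between occurrences. We take $m$ large after fixing $c$, so that $N$ exceeds every fixed power of $m$ that occurs.

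Let $Z$ be uniform in the unit ball, and write $\bar f(p):=\mathbb Ef(p+\rho Z)$. For affine $\ell$ let $\|\ell\|^2:=|\nabla\ell|^2+\ell(0)^2$. Throughout, $g$ is a shallow network on $\mathbb R^m$ with at most $N$ neurons.

#### A.2.1 Effective weights

**Lemma 4.** *There are at most $N$ affine functions $\ell_j$ with $|\nabla\ell_j|=1$ and $|\ell_j(0)|\le2m$, and numbers $W_j\ge0$, such that the following hold.*

*(a) If $|p|\le m$ and $|\ell_j(p)|\le\sigma$, then $W_j\le P\,\overline{|g|}(p)$.*

*(b) Let $\Lambda$ be a signed measure on $\{|p|\le m\}$ that has total variation at most $5$ and annihilates affine functions. Then*
$$\Big|\int\bar g\,d\Lambda\Big|\le P\sum_jW_j\Delta_j^{1/3},\qquad\Delta_j:=\sup_{\|\ell-\ell_j\|\le4\rho}\Big|\int|\ell|\,d\Lambda\Big| .$$

*Proof.* On $B(0,2m)$, write $g$ as an affine function plus $\sum_ka_k|f_k|$. Here the $f_k$ are affine, with unit gradients, distinct zero sets and $|f_k(0)|\le2m$.

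Put $\eta:=\rho/(100Nm^2)$. Join $k$ and $l$ if $\min\|f_k\pm f_l\|\le\eta$, and let $I_j$ be the connected components. Choose $\ell_j$ among the $f_k$ with $k\in I_j$. After changing signs, $\|f_k-\ell_j\|\le N\eta$ for $k\in I_j$. Define
$$W_j:=\sup_\Psi\sum_{k\in I_j}a_k\Psi(f_k),$$
where $\Psi$ ranges over the $C^2$ functions on $U_j:=\{\ell:\|\ell-\ell_j\|\le\rho\}$ whose derivatives of orders $0,1,2$ have norm at most $1$.

*(b)* Let $\Psi(\ell):=\int\overline{|\ell|}\,d\Lambda$, so that $\int\bar g\,d\Lambda=\sum_ka_k\Psi(f_k)$. We have $\overline{|\ell|}(p)=r\chi_0(\ell(p)/r)$ with $r=\rho|\nabla\ell|$ and $\chi_0(s)=\mathbb E|s+Z_1|$. The function $\chi_0''$ is twice the density of $Z_1$, which is proportional to $(1-s^2)_+^{(m-1)/2}$.

So on $\{\|\ell-\ell_j\|\le2\rho\}$ the third derivatives of $\Psi$ are bounded by $P$. There also $|\Psi|\le\Delta_j\le P$, because translation by $\rho Z$ changes $\ell$ by a constant of size at most $2\rho$. Central differences with step $\rho\min\{1,\Delta_j^{1/3}\}$ and Taylor's formula bound the derivatives of orders $0,1,2$ on $U_j$ by $P\Delta_j^{1/3}$. This gives (b).

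*(a)* Use orthonormal coordinates $(v,t)\in\mathbb R^{m-1}\times\mathbb R$ with $t=\ell_j$, centred at the projection of $p$ onto $\{\ell_j=0\}$. The cylinder $|v|\le\rho(1-1/m)$, $|t|\le\sigma$ lies in $B(p,\rho)$ and fills at least a fraction $1/(4em)$ of it. For $k\in I_j$ write $f_k=c_k(t-e_k(v))$. Then $c_k\in[1/2,1]$, the function $e_k$ is affine, and $|e_k|\le4mN\eta\le\sigma/2$ on the base of the cylinder.

If $v$ is uniform on this base and $e\ne0$ is affine, then
$$\mathbb P(|e(v)|\le s\|e\|)\le Ps\qquad\text{for all }s>0.\tag{4}$$
Indeed, either $|\nabla e|\ge\|e\|/2$ and $e(v)/\|e\|$ has density at most $P$, or $|e|\ge\|e\|/2$ on the whole base.

Choose $v_1,\dots,v_m$ independently and uniformly on the base. With positive probability, the following hold for all $i$:

1. $\int_{-\sigma}^\sigma|g(v_i,t)|\,dt\le P\,\overline{|g|}(p)$.
2. $\|e\|\le P\max_{i'}|e(v_{i'})|$ for every affine $e$.
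3. $\|e_k-e_l\|\le P|e_k(v_i)-e_l(v_i)|$ for $k,l\in I_j$.
4. $|f_l(v_i,e_k(v_i))|\ge1/P$ for $k\in I_j$ and $l\notin I_j$.

Item 1 is a first-moment bound. The others follow from (4) and a union bound. For item 2, apply (4) at $v_i$ to an affine function that vanishes at the other $m-1$ points; this bounds the Lagrange basis. For item 4, note that $f_l(v,e_k(v))=f_l-\lambda f_k$ for some real $\lambda$. If $\|f_l-\lambda f_k\|=s$ in the original coordinates, then $||\lambda|-1|\le s$, so $\eta<\min\|f_l\pm f_k\|\le4ms$. The change of origin alters norms by a factor $O(m)$.

Fix an admissible $\Psi$ and put $z^k:=(e_k(v_i))_{i\le m}\in\mathbb R^m$ for $k\in I_j$. For $z\in\mathbb R^m$, let $e_z$ be the affine function with $e_z(v_i)=z_i$, and set
$$c_z:=(1+|\nabla e_z|^2)^{-1/2},\qquad G(z):=c_z^{-1}\,\Psi\big(c_z(t-e_z)\big).$$
If $z$ is in the convex hull of the $z^k$, then $c_z(t-e_z)$ is a normalized convex combination of the $f_k$. It is therefore within $7mN\eta<\rho$ of $\ell_j$. By item 2, the derivatives of $G$ of order at most $2$ are bounded by $P$ on this hull.

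We now split $G$, on the points $z^k$, into functions of one coordinate. Take a Euclidean minimum spanning tree on these points, with root $z^*$. Prescribe values and slopes by
$$\psi_i(z_i^k):=\frac{G(z^*)}m+\int_{z^*}^{z^k}\partial_iG\,dz_i,\qquad\psi_i'(z_i^k):=\partial_iG(z^k),$$
where the integral runs along the tree. Then $\sum_i\psi_i(z_i^k)=G(z^k)$.

No edge of the tree path from $z^k$ to $z^l$ is longer than $|z^k-z^l|$. By item 3, the path has length at most $P|z_i^k-z_i^l|$ for every $i$. Consequently
$$|\psi_i'(z_i^l)-\psi_i'(z_i^k)|\le P|z_i^l-z_i^k|,\qquad|\psi_i(z_i^l)-\psi_i(z_i^k)-\psi_i'(z_i^k)(z_i^l-z_i^k)|\le P|z_i^l-z_i^k|^2 .$$
Piecewise cubic Hermite interpolation, continued affinely at both ends, therefore extends $\psi_i$ to a $C^1$ function on $[-\sigma,\sigma]$ with $|\psi_i|,|\psi_i'|,|\psi_i''|\le P$.

By item 4, we can multiply $\psi_i$ by a cutoff equal to $1$ at the nodes $z_i^k$, so that it vanishes near $\pm\sigma$ and near all zeros of $f_l(v_i,\cdot)$ with $l\notin I_j$. The bounds by $P$ persist. Integrating by parts twice gives
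$$\sum_i\int_{-\sigma}^\sigma g(v_i,t)\psi_i''(t)\,dt=2\sum_{k\in I_j}a_kc_kG(z^k)=2\sum_{k\in I_j}a_k\Psi(f_k).$$
By item 1, the left side is at most $P\,\overline{|g|}(p)$. ∎

#### A.2.2 The inner data

For $1\le j\le m$, let $\nu_{0,j}$ be uniform on $[-\kappa,\kappa]$. For $1\le t\le D$, let $\nu_{t,j}$ be uniform on the two points $\pm\kappa r_{t,j}$, where
$$r_{t,j}:=1+\frac{t-j/(4m)}D\in[1,2].$$
For $w\in\{0,\dots,D\}^m$ put $\Gamma_w:=\bigotimes_j\nu_{w_j,j}$ and $F_w:=(-1)^{\max_jw_j}$. Hats denote characteristic functions, which are real here.

**Lemma 5.** *There is a probability vector $(\lambda_w)$ with $\lambda_0\ge1/4$ such that $\Lambda_{\rm in}:=\sum_w\lambda_wF_w\Gamma_w$ annihilates affine functions and satisfies $|\widehat\Lambda_{\rm in}|\le4\cdot2^{-D}$ everywhere.*

*Proof.* Let $\mathcal K$ be the closed convex hull of the vectors $\pm(\widehat\Gamma_w(\xi))_w$ with $\xi\in\mathbb R^m$. We claim that
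$$\tfrac13f_0+\tfrac23\min_wF_wf_w\le2^{-D}\qquad\text{for all }f\in\mathcal K.\tag{5}$$
Given (5), the minimax theorem yields a probability vector $\lambda'$ such that $\Lambda':=\frac13\Gamma_0+\frac23\sum_w\lambda'_wF_w\Gamma_w$ satisfies $|\widehat{\Lambda'}|\le2^{-D}$. Subtract $\widehat{\Lambda'}(0)\Gamma_0$ and normalize the coefficients. The result has total mass zero and annihilates linear functions by symmetry, so it has the stated properties.

Suppose that (5) fails for some $f$. Then $f_0>2^{-D}$, and $F_wf_w\ge-f_0/2$ for all $w$. Put $\beta:=1/70$ and $\tilde f(w):=\mathbb Ef_{w'}$, where independently $w_j'=w_j$ with probability $\beta$ and $w_j'=0$ otherwise. Let $a_t$ be the maximum of $|\tilde f|$ on $\{0,\dots,t\}^m$.

We prove by induction that $a_t\ge2^tf_0$ and that $a_t=(-1)^t\tilde f(w)$ for some $w\in\{0,\dots,t\}^m$. For $t=D$ this contradicts $a_D\le1$. The case $t=0$ is clear.

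Given $t<D$ and such a $w$, obtain $w^s$ by replacing each entry with $t+1$, independently with probability $s$. Then $\varphi(s):=(-1)^t\mathbb E\tilde f(w^s)$ is a polynomial, and $|\varphi|\le a_{t+1}$ on $[0,1]$. If exactly one entry of $w$ is replaced, the value of $(-1)^t\tilde f$ is at most $(1-\beta)a_t+\beta f_0/2$. Hence
$$\varphi'(0)\le-m\beta a_t/2 .$$

Next, $|\varphi(s)|\le1$ for complex $|s|\le2$. By convexity it suffices to check this for $f=(\widehat\Gamma_w(\xi))_w$. In that case $\pm\varphi$ is the product over $j$ of
$$\widehat\nu_{0,j}+\beta(1-s)(\widehat\nu_{w_j,j}-\widehat\nu_{0,j})+\beta s(\widehat\nu_{t+1,j}-\widehat\nu_{0,j}),$$
evaluated at $\xi_j$. Put $u:=\min\{\kappa^2\xi_j^2,1\}$. Then $|\widehat\nu_{0,j}|=|\sin(\kappa\xi_j)/(\kappa\xi_j)|\le1-u/7$, and both differences have modulus at most $2u$. Since $|1-s|+|s|\le5$, every factor has modulus at most $1$.

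By Cauchy's estimates, the Taylor polynomial of $\varphi$ of degree $D$ is within $2^{-D}\le a_t$ of $\varphi$ on $[0,1]$. Markov's inequality gives $m\beta a_t/2\le2D^2(a_{t+1}+a_t)$. As $D^2\le m/900$, we obtain $a_{t+1}\ge2a_t$.

Finally, $(-1)^t\tilde f\le\max\{a_t,f_0/2\}=a_t$ on $\{0,\dots,t+1\}^m$. To see this, condition on whether an entry equal to $t+1$ survives in $w'$. Thus $a_{t+1}$ is attained with sign $(-1)^{t+1}$. ∎

The *inner data* $(p,y)$ are generated by drawing $w$ from $\lambda$, drawing $p$ from $\Gamma_w$, and setting $y=-F_w$. They lie in $\{|p|\le2m^{-3/2}\}$.

#### A.2.3 The outer data

Identify $\mathbb R^m$ with $\mathbb C^{m/2}$ through $p_{[k]}:=p_{2k-1}+\mathrm ip_{2k}$, keeping the real inner product. Put
$$L:=m^4,\qquad R:=72m^5+1,\qquad\mathcal Z:=\{1\}\times\{0,1\}^{m/2-1},\qquad v_i:=\tfrac12+\tfrac iR\quad(0\le i\le m).$$
Let $\Theta$ be the set of $8L$-th roots of unity. For $\theta\in\Theta$ and distinct $\zeta,\zeta'\in\mathcal Z$, let
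$$\omega(v):=\theta\big((1-v)\zeta+v\zeta'\big).$$

To generate the *outer data*, choose $\theta$, the pair $(\zeta,\zeta')$ and $u\in[1,5]$ uniformly, and choose $i$ from the binomial law with parameters $(m,1/2)$, all independently. Set
$$p=\omega(v_i)/u,\qquad y=(-1)^i .$$

Let $H_{\rm in}$ and $H_{\rm out}$ be the values of $\mathbb E(1-y\,g(p+\rho Z))_+$ for the two kinds of data. With $\max\emptyset:=0$, define
$$W_*:=\max\{W_j:|\ell_j(0)|\le m^{-3}\},\qquad V:=\max\{W_j:|\ell_j(0)|\le3m^{-3/2}\}.$$

**Lemma 6.** *We have $V\le P(W_*+H_{\rm out})$.*

*Proof.* Let $S>1$ be a power of $N$, fixed at the end. The factors $P$ before that point do not depend on $S$. We may assume $V>SW_*$.

Call $j$ *remote* if $|\ell_j(0)|>m^{-3}$. Every index of weight above $W_*$ is remote. For remote $j$, write $\ell_j(p)=\ell_j(0)(1-e_j\cdot p)$ with $e_j\in\mathbb R^m$ and $|e_j|<m^3$. The zero set of $\ell_j$ meets the ray $\{\omega/u:u>0\}$ at $u=e_j\cdot\omega$, if this number is positive. For all our vectors $\omega$ we have $|e_j\cdot\omega|\le L$.

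*Step 1: many rays meet a hyperplane of large weight.* The index attaining $V$ is remote, and its vector $e$ satisfies $|e|\ge m^{3/2}/3\ge20m$. At least half of all $\zeta\in\mathcal Z$ satisfy $|\sum_ke_{[k]}\zeta_k|\ge4$. Indeed, if $|e_{[k]}|\ge8$ for some $k\ge2$, pair the elements of $\mathcal Z$ by flipping $\zeta_k$. Otherwise the term $k=1$ dominates for every $\zeta$.

Fix such a $\zeta$. For remote $l$, the number $e_l\cdot\theta\zeta$ changes by less than $1$ between adjacent $\theta\in\Theta$, and it changes sign under $\theta\mapsto-\theta$. Let $j_0$ have the largest weight among the remote $l$ with $\max_{\theta\in\Theta}e_l\cdot\theta\zeta\ge3$. Then $W_{j_0}\ge V$.

Choose $\theta\in\Theta$ with $e_{j_0}\cdot\theta\zeta\in[3,4]$, and put $u_l:=e_l\cdot\theta\zeta$. Every index of weight above $W_{j_0}$ has $u_l<3$.

*Step 2: choice of a scale on the ray.* Let $j_{i+1}$ maximize $u_l$ among the indices with $W_l>SW_{j_i}$, as long as there are any. The numbers $u_{j_i}$ are non-increasing. Put $\bar u_i:=\max\{u_{j_i},2\}$, and let $\bar u_i:=2$ after the sequence ends. The gaps $\tau_i:=\bar u_i-\bar u_{i+1}$ of the at most $N$ terms of the sequence have a sum in $[1,2]$.

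With $\tau_{-1}:=L$, some $i\ge0$ satisfies
$$\tau_i\ge\max\Big\{\frac1{4N},\frac{\tau_{i-1}}{4L}\Big\},$$
since otherwise the sum would be at most $\frac14+\frac{L+2}{4L}<1$. Put $j:=j_i$, and let $h$ be the power of two with $2h\le\tau_i<4h$. Then $W_j\ge V$ and $1/(16N)<h\le1$. For $\omega=\theta\zeta$ we have
$$\begin{aligned}&2\le e_j\cdot\omega\le4,\\&e_l\cdot\omega\le e_j\cdot\omega-2h&&\text{if }W_l>SW_j,\\&e_l\cdot\omega\le e_j\cdot\omega+16Lh&&\text{if }W_l>W_j/S.\end{aligned}\tag{6}$$
All these $l$ are remote, because $W_j/S>W_*$. The first two lines follow from the definitions. For the third, note that $\tau_{i-1}<16Lh$. If $i=0$, use $u_l\le L=\tau_{-1}$. If $i\ge1$, then $W_l>W_{j_{i-1}}$, so $u_l\le u_{j_{i-1}}=u_j+\tau_{i-1}$.

*Step 3: two rays with the same scale.* There are at most $P$ triples $(j,\theta,h)$, whereas $|\mathcal Z|=2^{m/2-1}$ is much larger than $P$. So one triple is shared by a fraction $1/P$ of $\mathcal Z$. With probability at least $1/P$, the outer data use this $\theta$ and two of these elements.

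We can therefore fix $\zeta\ne\zeta'$ with the same triple such that the hinge risk of the outer data, conditioned on $(\theta,\zeta,\zeta')$, is at most $PH_{\rm out}$. The inequalities (6) are affine in $\omega$, so they hold for $\omega(v)$ for all $v\in[0,1]$.

*Step 4: a finite difference across the rays.* Let $U$ be the mean of $m$ independent uniform variables on $[-1,1]$. Its density is even, unimodal and at most $m/2$. The function $\chi(s):=\mathbb E|s+U|$ equals $s$ for $s\ge1$. It also satisfies $|\chi^{(m)}|\le m^{m-1}$, because $\chi'$ is the convolution of the sign function with $m$ densities whose derivatives have total variation $m$.

Put $u(v):=e_j\cdot\omega(v)+hU\in[1,5]$, and define $\Lambda$ by
$$\int f\,d\Lambda:=2^{-m}\sum_{i=0}^m(-1)^i\binom mi\,\mathbb E\Big[u(v_i)\,f\Big(\frac{\omega(v_i)}{u(v_i)}\Big)\Big].$$
Its total variation is at most $5$. For affine $f$ the expectation is affine in $v_i$, so $\Lambda$ annihilates $f$.

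We first bound $\int\bar g\,d\Lambda$ from below, using $yg\ge|g|-2(1-yg)_+$. We have $|\ell_j(\omega(v_i)/u(v_i))|\le2m|U|$, which is at most $\sigma$ with probability at least $\sigma/(2m)$. The density of $u(v_i)$ is at most $8mN$. Lemma 4(a) and Step 3 thus give
$$\int\bar g\,d\Lambda\ge W_j/P-PH_{\rm out}.\tag{7}$$

For the upper bound, let $W_l>W_j/S$ and $\|\ell-\ell_l\|\le4\rho$. Write $\ell(p)=b(1-e\cdot p)$. Then $|b|\le3m$ and $|(e-e_l)\cdot\omega(v)|=O(m^7\rho)\le h$. With the affine function $s(v):=(e_j-e)\cdot\omega(v)/h$,
$$\int|\ell|\,d\Lambda=|b|\,h\,2^{-m}\sum_{i=0}^m(-1)^i\binom mi\chi(s(v_i)).\tag{8}$$
There are three ranges of weights.

- If $W_l>SW_j$, then $s\ge1$ on $[0,1]$ by (6). Hence (8) vanishes and $\Delta_l=0$.
- If $W_j/S<W_l\le SW_j$, then $s\ge-17L$ on $[0,1]$. All $v_i$ lie in $[1/2,3/4]$. If $s\ge1$ on this interval, (8) vanishes. Otherwise $|s'|\le72L$, so the sum in (8) is an $m$-th difference of $\chi$ with step at most $72L/R\le1/m$, and has modulus at most $1$. Hence $\Delta_l\le3m2^{-m}$.
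- If $W_l\le W_j/S$, we use the trivial bound $\Delta_l\le P$.

Combining Lemma 4(b) with (7), we find a power $P_1$ of $N$, independent of $S$, with
$$W_j\le P_1\big(S2^{-m/3}W_j+W_j/S+H_{\rm out}\big).$$
Take $S:=4P_1$. Since $P_1=e^{O(\sqrt m)}$, we have $P_1S2^{-m/3}\le1/4$ for large $m$. Therefore $V\le W_j\le2P_1H_{\rm out}$. ∎

#### A.2.4 The hinge risk of the mixture

We show that, for a small absolute $c$,
$$(1-1/m)H_{\rm in}+H_{\rm out}/m\ge1-2/m.\tag{9}$$
We may assume that the left side is at most $1$, so that $H_{\rm in}\le2$ and $H_{\rm out}\le m$. For the inner data put $I:=\mathbb E[y\bar g(p)]=-\int\bar g\,d\Lambda_{\rm in}$. Then
$$\mathbb E\,\overline{|g|}(p)\le I+2H_{\rm in}\le|I|+4 .$$

For a unit vector $a$ and $X\sim\Gamma_0$, the variable $a\cdot X$ has an even unimodal density supported in $[-\kappa\sqrt m,\kappa\sqrt m]$. It exceeds $\kappa/(2\sqrt m)$ with probability at least $1/8$: the term with the largest coefficient does so with probability at least $1/4$, and the rest is independent and symmetric. Hence the density is at least $1$ on $[-2m^{-3},2m^{-3}]$.

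Lemma 4(a) now gives $W_*\le P\int\overline{|g|}\,d\Gamma_0$. Since $\lambda_0\ge1/4$, Lemma 6 yields
$$V\le P(|I|+1).$$

Apply Lemma 4(b) to $\Lambda_{\rm in}$. If $|\ell_j(0)|>3m^{-3/2}$, every $\ell$ within $4\rho$ of $\ell_j$ has constant sign on the inner data, so $\Delta_j=0$. For the other $j$, such an $\ell$ maps the inner data into $[-1,1]$. On this interval $|s|$ has an absolutely convergent Fourier series, so Lemma 5 gives $\Delta_j=O(2^{-D})$. Thus
$$|I|\le PV2^{-D/3}\le P_22^{-D/3}(|I|+1),$$
where $P_2=N^C$ with $C$ absolute.

Choose $c$ so small that $P_22^{-D/3}\le1/(2m)$ for large $m$. Then $|I|\le1/m$, so $H_{\rm in}\ge1-I\ge1-1/m$. This proves (9).

#### A.2.5 The set and the measure

It suffices to take $d=m+1$ in case (I) and $d=m^2+1$ in case (II). Additional coordinates can be ignored by $\Omega$ and made independent and uniform on $[1/4,3/4]$ under $\mu$.

We use the coordinates $z=8(x-\frac12(1,\dots,1))\in[-4,4]^d$, and write $z'=(z_1,\dots,z_m)$. Define a linear map $E:\mathbb R^m\to\mathbb R^d$ by
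$$Ep:=(p,0)\ \text{ in case (I)},\qquad Ep:=\big(p,(p_j\pm p_k)_{j<k},0\big)\ \text{ in case (II)}.$$
Put $\epsilon_0:=m^{-22}$. The set $\Omega$ is the union of an outer and an inner part.

*The outer part.* Fix a smooth $\vartheta$ with compact support in $(\mathbb C\setminus\{0\})\times\mathbb C$ that equals $1$ on $\{(a,b):1/6\le|a|\le2,\ |b|\le2\}$. Let
$$q(p):=\sum_{k=2}^{m/2}\vartheta(p_{[1]},p_{[k]})\sin\big(\pi R\operatorname{Re}(p_{[k]}/p_{[1]})\big).$$
Since $R\equiv1\pmod4$, we have $q(\omega(v_i)/u)=(-1)^i|\zeta-\zeta'|^2$. So $yq\ge1$ on the outer data. The outer part is
$$\{z:\max\{|z_1|,|z_2|\}\ge1/10,\ z_d\le\epsilon_0q(z')\}.$$
It uses four rectangles. The outer data satisfy $\max\{|p_1|,|p_2|\}\ge1/(5\sqrt2)>1/10$.

*The inner part in case (I).* Take the union, over odd $t\in\{1,\dots,D\}$, of the shells
$$\{z:|D(\|z'\|_\infty/\kappa-1)-t|\le1/2\}.$$
Each shell splits into $2m$ rectangles, according to the first coordinate that reaches the inner radius and its sign. On these rectangles we use the boundary function $b=0$. In total there are at most $2mD+4\le m^{3/2}$ rectangles.

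*The inner part in case (II).* For $j\le m$ and $s=\pm1$, let $Q_{j,s}$ be the rectangle given by $sz_j\ge\kappa$, by $\|z'\|_\infty\le3\kappa$, and by the sign conditions on the extra coordinates that express $sp_j\pm p_k\ge0$ for all $k\ne j$. These $2m$ rectangles have disjoint interiors, since for $j\ne k$ the rectangles $Q_{j,s}$ and $Q_{k,s'}$ prescribe opposite signs for $sp_j-s'p_k$. Inside $Q_{j,s}$, take the set
$$z_d\le-\epsilon_0\cos\big(\pi D(sz_j/\kappa-1)\big).$$
Suppose that $p$ is drawn from $\Gamma_w$ with $t=\max_jw_j\ge1$. The radii $r_{t,j}$ are separated by at least $1/(4mD)$, so $Ep$ lies at depth at least $m^{-4}$ in one of these rectangles. There the right side has sign $(-1)^{t+1}$ and modulus at least $\epsilon_0/\sqrt2$. If $w=0$, the right side is below $-\epsilon_0/2$ at all points of the rectangles within maximum-norm distance $\epsilon_0$ of $Ep$.

*Barron regularity.* For a smooth compactly supported $f$ of at most four variables, Cauchy–Schwarz gives $\int(1+\|\xi\|_1)|\widehat f|\,d\xi\lesssim\|f\|_{H^4}$. Apply this to each term of $q$, and to the cosines above multiplied by a fixed cutoff. Each of our non-constant boundary functions, written in the $x$-coordinates, is then $1/2$ plus the Fourier transform of a measure $\mathsf m$ with
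$$\int(1+\|\xi\|_1)\,d|\mathsf m|=O(\epsilon_0mR^4)=O(1/m).$$
To obtain a density on $\mathbb R^{d-1}$, multiply the second summand by $\prod_i\chi_1(x_i/T)$ with $T$ large. Here $\chi_1\in C_c^\infty(\mathbb R)$ equals $1$ near $0$ and is the Fourier transform of a function of $L^1$ norm at most $1+1/d$; a smoothed trapezoid with a short plateau will do. This changes nothing on the cube and costs a bounded factor. Hence $\Omega\in\mathcal R_{\mathcal B_1}(d,M)$ for large $m$.

*The measure.* The last estimate also shows that the boundary functions are $O(1/m)$-Lipschitz for the maximum norm. Therefore, for every inner or outer datum $(p,y)$, the function $2\cdot\mathbb 1_\Omega-1$ equals $y$ on $\{\|z-Ep\|_\infty\le\epsilon_0/4\}$.

Draw $(p,y)$ from the inner data with probability $1-1/m$, and from the outer data otherwise. Let $\mu$ be the law of
$$x=\tfrac12(1,\dots,1)+\tfrac18E(p+\rho Z)+Y,$$
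where $Y$ is independent and uniform on $[-m^{-23},m^{-23}]^d$. Property 1 follows from the preceding paragraph. Property 2 follows by conditioning on everything except $Y_i$.

For fixed $Y$, the function $2\Phi(x)-1$ is a shallow network in $p+\rho Z$ with at most $N$ neurons. Averaging (9) over $Y$ gives $\mathcal E_\phi(\Phi)\ge1-2/m$.

Finally, suppose that $\mathbb 1_{\Phi\ge1/2}=\mathbb 1_\Omega$ holds $\mu$-almost everywhere. Then the hinge risk of $1+t(\Phi-1/2)$ tends to $0$ as $t\to\infty$, by dominated convergence. This contradicts the bound just proved, and property 3 follows. ∎
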